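\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bone}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Indirect Coflow Scheduling:\\ Better Approximations and Super-Constant Hardness\\ for Integral Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In indirect coflow scheduling, a rational demand matrix on $n$ nodes is delivered by a sequence of matchings, and data may be forwarded through other nodes. Lindermayr, Pruhs, Richa, and Wilson gave a $16$-approximation for average completion time with fractional matchings. For integral matchings they gave $O(\log n)$-approximations and asked whether a constant ratio is possible.

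We show that it is not, for either makespan or average completion time, unless $\NP\subseteq\BPP$. Unless $\NP$ has randomized quasi-polynomial-time algorithms, even the ratio $(\log n)^c$ is impossible for some constant $c>0$. We also improve both algorithmic guarantees. For integral matchings we compute one schedule that is an $O(\log n/\log\log n)$-approximation for both objectives. For fractional matchings we replace $16$ by $1+\varepsilon$.
\end{abstract}

\section{Introduction}

A reconfigurable network connects its nodes by a new matching in every round. When demands are much smaller than the capacity of a connection, forwarding lets many of them share it. We study how well a polynomial-time scheduler can exploit this possibility.

\subsection{Background and Motivation}

We work in the model of Lindermayr, Pruhs, Richa, and Wilson~\cite{LPRW25}. Node $i$ has $D_{ij}$ units of data for node $j$, and in one round each node can send one unit and receive one unit. With \emph{integral} matchings a node has only one recipient and one sender per round. With \emph{fractional} matchings it may divide its capacity. A routing is \emph{indirect} if data may pass through intermediate nodes. The objective is either the makespan or the average completion time of the data.

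The two main theorems of~\cite{LPRW25} concern indirect routing. The first is a $16$-approximation for average completion time with fractional matchings. The second determines the worst case for integral matchings in terms of $n$ and the largest row or column sum $B$. For $2\le B\le n$, it is $\Theta(B\log n/\log B)$. The approximation ratio given there for integral matchings is $O(\log n)$, and the existence of a constant-factor approximation is left as the main open question.

We answer this question under a standard complexity assumption and improve both ratios. Table~\ref{tab:results} compares the bounds.

\begin{table}[h]
\centering
\caption{Approximation ratios for indirect routing. The remaining variant, makespan with fractional matchings, can be solved exactly (see~\cite{LPRW25}).}\label{tab:results}
\smallskip
\begin{tabular}{lll}
\toprule
 & fractional matching & integral matching\\
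 & average completion & makespan and average completion\\
\midrule
\cite{LPRW25} & $16$ & $O(\log n)$\\
new algorithms & $1+\varepsilon$ & $O(\log n/\log\log n)$\\
new hardness & & no constant, unless $\NP\subseteq\BPP$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of Our Results}

We begin with the fractional variant, which is the simplest.

\begin{theorem}\label{thm:frac}
For every $\varepsilon>0$, an indirect fractional routing whose average completion time is at most $1+\varepsilon$ times the optimum can be computed in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}

The proof is a short application of condensed time-expanded networks~\cite{FS07}. Unlike the greedy algorithm of~\cite{LPRW25}, our algorithm may forward data. Our second result concerns integral matchings.

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time algorithm that computes an indirect integral routing whose makespan and average completion time are both within a factor $O(\log n/\log\log n)$ of their respective optima.
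\end{theorem}

To prove it, we strengthen the worst-case upper bound of~\cite{LPRW25} so that the logarithmic overhead applies to the \emph{average} row sum instead of the largest one. We then show that a short schedule can deliver only a limited volume of small demands. A linear program built from this limit selects the demands to be served by each deadline.

Our main result is that the dependence on $n$ cannot be removed.

\begin{theorem}\label{thm:hard}
Consider indirect integral routing, with either makespan or average completion time as the objective.
\begin{enumerate}
\item[(a)] Unless $\NP\subseteq\BPP$, no polynomial-time algorithm has a constant approximation ratio.
\item[(b)] There is a constant $c>0$ such that, unless $\NP\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog} n})$, no polynomial-time algorithm has approximation ratio $(\log n)^c$.
\end{enumerate}
\end{theorem}

The hardness comes from choosing the \emph{order} of the matchings. We start from an instance of Shortest Common Supersequence and replace every letter by many random permutations of the nodes. A word then describes a family of walks, and we place demand between the two ends of each walk. A short supersequence tells us in which order to use the permutations as matchings.

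The converse is the difficult direction. A schedule need not use our permutations or follow our walks, and a schedule that is longer by a large factor has many spare connections. The central step, Lemma~\ref{lem:check}, shows that a route with few hops nevertheless tends to pass \emph{near} all nodes of its walk, in the correct order. Here nearness is measured in one auxiliary graph with few edges, obtained by sampling. A counting argument shows that a short time interval, even together with this graph, can simulate only a few letters. This lets us read off a short string that contains a constant fraction of the words.

\subsection{Related Work}

The closest work is~\cite{LPRW25}, which also surveys the literature on direct coflow scheduling. Bojja Venkatakrishnan, Alizadeh, and Viswanath~\cite{BAV15} studied indirect routing in circuit switches with reconfiguration delays, and observed that the number of reachable nodes can grow exponentially with the number of matchings. Bentert, Avin, and Schmid~\cite{BAS26} study the throughput of a static topology chosen for a given demand matrix. Gonzalez et al.~\cite{GKB26} recently proved that computing this throughput exactly is NP-hard. That model has no order on the connections. We know of no earlier hardness of approximation for the model of~\cite{LPRW25}.

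Our integral algorithm uses Valiant load balancing~\cite{VB81} on a generalized hypercube~\cite{AWS22}, as does~\cite{LPRW25}. Our limit on small demands adapts the path-counting lower bound of~\cite{LPRW25}. Doubling deadlines is a standard method for completion time objectives~\cite{HSSW97}.

Jiang and Li~\cite{JL95} used a product construction to show that Shortest Common Supersequence has no constant-factor approximation unless $\mathrm P=\NP$. We need a version in which short strings miss almost all words, so we prove a variant of their construction in Lemma~\ref{lem:scs}. Random sparse instances have been used to exclude unintended routes in hardness proofs for buy-at-bulk design~\cite{And04} and spanners~\cite{DKR16}. In those problems the usable edges are part of the input, whereas our scheduler may connect any pair of nodes. Our combination of sampling and counting is inspired by the cell-sampling method for data structure lower bounds~\cite{PTW10,Lar12}.

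\section{Notation and Formal Definitions}

Logarithms are to base two. The input is a nonnegative rational matrix $D$ indexed by a set $N$ of $n$ nodes. The time-expanded network has vertices $(i,t)$ for $i\in N$ and integers $t\ge0$. \emph{Round} $t\ge1$ consists of the edges $(i,t-1)\to(j,t)$. Such an edge is \emph{physical} if $i\ne j$, and otherwise it represents waiting.

An \emph{indirect fractional routing} sends, for all $i,j$, exactly $D_{ij}$ units of flow along paths from $(i,0)$ to vertices $(j,t)$ with $t\ge1$. At every vertex, at most one unit enters and at most one unit leaves on physical edges. We may assume that a path ends at the first such vertex $(j,t)$, and we call $t$ its \emph{completion time}. Diagonal demands need no physical edge and complete at time $1$.

A \emph{link} is a physical edge with positive flow. A routing is \emph{integral} if every vertex has at most one incoming and one outgoing link. Thus an integral routing has at most $nT$ links in its first $T$ rounds, and each carries at most one unit.

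Let $U_f(t)$ be the amount of data whose completion time in the routing $f$ exceeds $t$. The \emph{makespan} is the least $t$ with $U_f(t)=0$. The \emph{total completion time} is $\sum_{t\ge0}U_f(t)$, and dividing by $\sum_{i,j}D_{ij}$ gives the average. Since demands are encoded in binary, our algorithms list matchings together with repetition counts.

We use K\H{o}nig's edge coloring theorem: a bipartite multigraph of maximum degree $\Delta$ decomposes into $\Delta$ matchings. The decomposition can be found in polynomial time even when multiplicities are given in binary~\cite[Chapter~20]{Sch03}. In particular, a matrix $X$ has an integral routing without forwarding whose makespan is at most the largest row or column sum of $(\ceil{X_{ij}})_{i,j}$. We call this routing $X$ \emph{directly}.

\section{Fractional Matching and Average Completion Time}

In this section we prove Theorem~\ref{thm:frac}. Assume that $\varepsilon\le1$ is rational. Let $H=\lceil\sum_{i,j}D_{ij}\rceil$ and $t^*=\ceil{H/\varepsilon}$. Define $t_0=0$ and $t_p=\floor{(1+\varepsilon)(t_{p-1}+1)}$, and let $P$ be the first index with $t_P\ge t^*+H$. Since $t_p+1>(1+\varepsilon)(t_{p-1}+1)$, we have $P=O(\varepsilon^{-1}\log(2H/\varepsilon))$.

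\paragraph{Algorithm:}
Take the time-expanded network with $P$ rounds. In round $p$, allow every node to send and to receive $t_p-t_{p-1}$ units, and charge $t_p$ for each unit that completes. Compute a cheapest flow by linear programming. Then replace round $p$ by $t_p-t_{p-1}$ ordinary rounds, each carrying an equal share of its flow.

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
The linear program has polynomial size when written with one variable per edge and source-destination pair. The output is feasible, and its total completion time is at most the cost of the flow.

Now take any fractional routing. Remove all paths that complete after time $t^*$, and instead send a $1/H$ share of their data from source to destination in each of the rounds $t^*+1,\dots,t^*+H$. This is feasible and increases completion times by a factor of at most $1+\varepsilon$.

Record the position of the data only at the times $t_0,\dots,t_P$. Data that is at $i$ at time $t_{p-1}$ and at $j\ne i$ at time $t_p$ was sent by $i$ and received by $j$ in between. Hence the recorded positions form a feasible flow for the linear program. Data that completes at a time $t\in(t_{p-1},t_p]$ is charged $t_p\le(1+\varepsilon)t$. The ratio is therefore at most $(1+\varepsilon)^2\le1+3\varepsilon$, and we rescale $\varepsilon$.
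\end{proof}

\section{Integral Matching: An Improved Approximation}

In this section we prove Theorem~\ref{thm:alg}. Diagonal demands complete at time $1$ at no cost, so we assume that there are none. We start with the stronger worst-case bound.

\begin{lemma}\label{lem:spread}
Let $\beta\ge2$ be a power of two. Suppose that $X$ has row and column sums at most $B$ and total sum at most $\beta n$. Then an integral routing of $X$ with makespan $O(B+\beta+\beta\log n/\log\beta)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Choose $s$ with $2n\le2^s<4n$, and add $2^s$ imaginary \emph{relays} with addresses in $\{0,1\}^s$. Each real node plays its own role and that of at most four relays. By K\H{o}nig's theorem, five real rounds simulate one round of the enlarged network.

Give a source with row sum $x$ its own $\ceil{x/\beta}$ entry relays, and a destination with column sum $x$ its own $\ceil{x/\beta}$ exit relays. At most $2n$ relays of each kind are needed. Each source divides its data evenly among its entry relays and serves them in turn, for $\beta$ rounds each. This takes at most $B+\beta$ rounds and leaves at most $\beta$ units at each relay. At the end, the destinations collect their data from their exit relays in the same way.

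It remains to move the data between the relays. Split the address into $\ceil{s/\log\beta}$ fields of at most $\log\beta$ bits, and process them in turn. For a field of $p$ bits, go through all nonzero vectors $y$ supported on it, and use the matching $x\mapsto x\oplus y$ for $\beta/2^p$ rounds. Along this matching, each relay sends a $2^{-p}$ share of everything it held when the field began. Afterwards each relay holds the average of $2^p$ previous loads. Loads therefore stay at most $\beta$, and capacities are respected.

After the last field, each demand is spread uniformly over all relays. The same procedure started from the exit relays would also end in this state, so we run that procedure backwards. The two passes take at most $2\beta\ceil{s/\log\beta}$ rounds.
\end{proof}

Let $\lambda=\max\{4,\log n\}$ and $\rho=\lambda/\log\lambda$. Call a demand \emph{small} if $D_{ij}\le\lambda^{-1/2}$, and \emph{large} otherwise. For an integer $T\ge1$, let $\beta_T$ be the least power of two $\beta\ge2$ that violates at least one of
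\begin{equation}\label{eq:beta}
\beta\le T\qquad\text{and}\qquad\frac{\beta}{\log\beta}\le\frac{8T}{\log\lambda}\ .
\end{equation}
Either $\beta_T=2$ or $\beta_T/2$ satisfies both inequalities. Hence
\begin{equation}\label{eq:betaT}
\beta_T\le2T\qquad\text{and}\qquad\frac{\beta_T}{\log\beta_T}\le2+\frac{16T}{\log\lambda}\ .
\end{equation}
The following linear program has a variable $z_{ij}\in[0,1]$ for each positive demand, which stands for the fraction delivered by time $T$.
\[
\boxed{\begin{aligned}
(\LP_T)\quad\min\quad&\sum_{i,j}D_{ij}(1-z_{ij})\\
\text{s.t.}\quad&\sum_jD_{ij}z_{ij}\le T,\qquad\sum_jz_{ij}\le\min\{2^T,n\}&&\forall i\in N\\
&\sum_iD_{ij}z_{ij}\le T,\qquad\sum_iz_{ij}\le\min\{2^T,n\}&&\forall j\in N\\
&\sum_{D_{ij}\text{ small}}D_{ij}z_{ij}\le\beta_Tn
\end{aligned}}
\]

\begin{lemma}\label{lem:lp}
For every integral routing $f$, the optimal value of $(\LP_T)$ is at most $U_f(T)$.
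\end{lemma}

\begin{proof}
Let $z_{ij}$ be the fraction of $D_{ij}$ that $f$ delivers by time $T$. A node sends and receives at most $T$ units by then. Given one end of a path, the other end is determined by the set of rounds in which the path uses a link, and there are $2^T$ such sets. This proves the row and column constraints.

Suppose that the last constraint fails, and write $\beta=\beta_T$. Every unit uses a link and the total capacity is at most $nT$, so $\beta\le T$. For the same reason, at most $\beta n/2$ units use more than $h=2T/\beta$ links. Thus at least $\beta n/2\ge n$ units of small demand use at most $h$ links. The number of destinations that one source can reach in this way is at most
\[
\sum_{p\le h}\binom Tp\le\beta^h\Bigl(1+\frac1\beta\Bigr)^T\le\beta^{2T/\beta}e^{T/\beta}\le\beta^{4T/\beta}\ .
\]
Consequently $n\le n\lambda^{-1/2}\beta^{4T/\beta}$, which rearranges to the second inequality in~\eqref{eq:beta}. So $\beta_T$ satisfies both inequalities, contrary to its definition.
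\end{proof}

\begin{lemma}\label{lem:round}
If $z$ is feasible for $(\LP_T)$, then in polynomial time we can find an integral routing of makespan $O(\rho T)$ that delivers in full all demands with $z_{ij}\ge1/2$.
\end{lemma}

\begin{proof}
The selected demands have row and column sums at most $2T$, and each row or column contains at most $2^{T+1}$ of them. If $2^T\le\sqrt\lambda$, we route them directly in at most $2T+2\sqrt\lambda=O(\rho T)$ rounds.

Otherwise $T>\frac12\log\lambda$, and so $\lambda<2\rho T$. A large demand satisfies $\ceil{D_{ij}}\le(1+\sqrt\lambda)D_{ij}$. Hence we can route the selected large demands directly in at most $2T(1+\sqrt\lambda)=O(\rho T)$ rounds. The selected small demands sum to at most $2\beta_Tn$. By Lemma~\ref{lem:spread} and~\eqref{eq:betaT}, they take $O(T+\lambda+\rho T)=O(\rho T)$ rounds.
\end{proof}

\paragraph{Algorithm $\alg$:}
For $T=1,2,4,\dots$, solve $(\LP_T)$ and append the routing of Lemma~\ref{lem:round}, leaving out data that has already been delivered. Stop when no data remains.

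\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $f$ be any integral routing. A demand that remains after phase $T$ has $1-z_{ij}>1/2$. By Lemma~\ref{lem:lp}, at most $2U_f(T)$ units remain. Taking $f$ to be the direct routing shows that $\alg$ stops once $T\ge\sum_{i,j}\ceil{D_{ij}}$, so there are polynomially many phases.

Phase $T$ ends by time $O(\rho T)$. Rounding $t\ge1$ up to a power of two, we obtain an integer $\alpha=O(\rho)$ with
\[
U_{\alg}(\alpha t)\le2U_f(t)\ ,
\]
and this also holds for $t=0$. It follows that the makespan of $\alg$ is at most $\alpha$ times that of $f$. Moreover,
\[
\sum_{t\ge0}U_{\alg}(t)\le\alpha\sum_{t\ge0}U_{\alg}(\alpha t)\le2\alpha\sum_{t\ge0}U_f(t)\ ,
\]
which is the bound for average completion time.
\end{proof}

\section{Integral Matching: Hardness of Approximation}

In this section we prove Theorem~\ref{thm:hard}. We first turn a Boolean formula into a list of words, and the words into a demand matrix. Lemma~\ref{lem:yes} treats satisfiable formulas. Lemmas~\ref{lem:random}--\ref{lem:no} treat unsatisfiable ones.

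\paragraph{The Supersequence Problem:}
We use the following consequence of the PCP theorem~\cite{CC06}. There is a constant $\delta\in(0,1)$ such that a formula $\varphi$ can be mapped in polynomial time to a $3$-regular graph $(V,E)$ and an integer $0\le\tau\le|V|$ with two properties. If $\varphi$ is satisfiable, the graph has a vertex cover of size at most $\tau$. Otherwise, every vertex cover has size at least $\tau+\delta|V|$.

The next lemma amplifies this gap by a product in the style of~\cite{JL95}. Lists may contain repeated words, and fractions are counted with multiplicity.

\begin{lemma}\label{lem:scs}
There is a constant integer $\nu\ge1$ with the following property. Given $\varphi$ and an integer $t\ge0$, put $K=(4\nu)^t$ and $g=(1+\delta/4)^t$. In time $|\varphi|^{O(K)}$ we can construct an alphabet $\Sigma$, a list $\cW$ of words of a common length $k\le K$, and an integer $L$ with $K\le L\le|\varphi|^{O(K)}$, such that:
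\begin{enumerate}
\item[(i)] Every letter occurs in at most a $K/L$ fraction of the words.
\item[(ii)] If $\varphi$ is satisfiable, there are sets $X_1,\dots,X_K\subseteq\Sigma$ with $\sum_j|X_j|\le L$ such that every $w\in\cW$ has indices $j_1<\dots<j_k$ with $w_i\in X_{j_i}$ for all $i$.
\item[(iii)] If $\varphi$ is unsatisfiable, every string shorter than $gL$ contains at most a $\delta/100$ fraction of the words as subsequences.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $t$, with $L_t=(\nu(|V|+\tau))^t$ and $g_t=(1+\delta/4)^t$. Since $|V|\ge4$, we have $(4\nu)^t\le L_t\le(2\nu|V|)^t$. For $t=0$, take a single word consisting of a single letter.

For the step from $t$ to $t+1$, call the elements of $\{1,\dots,\nu\}\times V$ \emph{outer letters}. The new alphabet consists of a copy $\{a\}\times\Sigma_t$ for each outer letter $a$. Choose $\nu$ independent uniformly random oriented edges $(v_i,v_i')$, and form the outer word
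\[
(1,v_1)(1,v_1')\cdots(\nu,v_\nu)(\nu,v_\nu')\ .
\]
Replace each of its letters $a$ by an independent uniformly random \emph{inner word} from $\cW_t$, written in the copy belonging to $a$. Let $\cW_{t+1}$ list all outcomes.

At level $t$ the words have length $k_t=(2\nu)^t$. The recurrence $|\cW_{t+1}|=(3|V|)^\nu|\cW_t|^{2\nu}$ gives $|\cW_t|\le(3|V|)^{k_t-1}$, which bounds the running time. By regularity, a given letter occurs with probability $(2/|V|)^t\le(4\nu)^t/L_t$. This proves~(i).

For~(ii), let $C$ be a vertex cover with $|C|\le\tau$. The two ends of any oriented edge can be placed, in order, in two of the three sets $C,V\setminus C,C$. Repeating these sets for $i=1,\dots,\nu$ gives $3\nu$ sets of outer letters, of total size at most $\nu(|V|+\tau)$, that accommodate every outer word. Replace each such set $O$ by the sequence $O\times X_1,O\times X_2,\dots$, where the $X_j$ are the sets of level $t$. By induction this gives $(3\nu)^{t+1}$ sets of total size at most $L_{t+1}$. At the final level, pad with empty sets.

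For~(iii), first consider a string $\sigma$ over $V$ that misses $x$ of the $3|V|$ two-letter words given by oriented edges. Append the missing words. Now every vertex occurs, and the vertices that occur at least twice form a vertex cover. Thus $|\sigma|+2x\ge|V|+\tau+\delta|V|$. In other words, $\sigma$ misses a random oriented edge with probability at least
\begin{equation}\label{eq:miss}
\frac{|V|+\tau+\delta|V|-|\sigma|}{6|V|}\ .
\end{equation}

Next let $\sigma$ be a string over $\Sigma_{t+1}$ shorter than $g_{t+1}L_{t+1}$, and put $Q=\ceil{g_tL_t}$. For each outer letter $a$, mark every $Q$th letter of $\sigma$ among those in the copy of $a$. The marked positions spell a string $\sigma'$ of outer letters with
\[
|\sigma'|<(1+\delta/4)\,\nu(|V|+\tau)\le\nu(|V|+\tau+\delta|V|/2)\ .
\]
Let $\Phi$ count the indices $i$ for which $(i,v_i)(i,v_i')$ is not a subsequence of $\sigma'$. It is a sum of $\nu$ independent indicators. Applying~\eqref{eq:miss} to the restriction of $\sigma'$ to each $\{i\}\times V$ gives $\mathbb E[\Phi]\ge\delta\nu/12$.

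Embed the random word in $\sigma$ greedily from the left. Call an inner word \emph{lucky} if all earlier ones have been embedded and it fits within the next $Q-1$ letters of its copy. Conditioned on the outer word and the earlier inner words, this has probability at most $\delta/100$ by induction. So the number $\Psi$ of lucky words is stochastically dominated by a binomial variable with $2\nu$ trials and mean $\delta\nu/50$.

If the whole word embeds, then the greedy scan reads a marked letter of the appropriate copy for each inner word that is not lucky. Every pair counted by $\Phi$ then contains a lucky word, so $\Phi\le\Psi$. By Hoeffding's inequality,
\[
\Pr[\Phi\le\Psi]\le\Pr[\Phi\le\delta\nu/20]+\Pr[\Psi\ge\delta\nu/20]\le2e^{-\Omega(\delta^2\nu)}\ .
\]
This is at most $\delta/100$ for a constant $\nu$ that depends only on $\delta$.
\end{proof}

\paragraph{Parameters:}
Fix an instance from Lemma~\ref{lem:scs} in which $K$ exceeds a sufficiently large constant. Set
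\[
r=\ceil{5\log K}+6,\qquad\ell=2rk,\qquad h=10K^2,\qquad R=3h+2\ .
\]
Our walks will have $\ell$ steps, and $h$ will bound the number of links on a typical route. The next parameters are chosen for the proof of Lemma~\ref{lem:check}:
\begin{gather*}
\xi=\frac1{200(\ell+1)},\qquad A=(\ell+1)(h+1),\qquad q=\frac1{4K^2},\qquad b=\frac1{\xi q^h},\\
\kappa=\frac{\xi}{2Abh},\qquad J=\frac h\xi,\qquad M=\frac{2Ab}{\xi^2\kappa^J}\ .
\end{gather*}
The numbers $b$, $J$, and $M$ are integers, and $h\le\log M\le K^{O(1)}$. Finally, let $S=\max\{|\Sigma|,|\cW|,L\}$ and
\begin{gather*}
d=2^{17}S(\ell+1)M,\qquad W=\ceil{L/K},\qquad u=Wd/2^{16},\\
m=\floor{\frac{gK}{32\log K}},\qquad T=mu,\qquad n=\bigl(16Sd(4T)^R\bigr)^2\ .
\end{gather*}
Since $g\le K\le L$, we have
\begin{equation}\label{eq:par}
1\le m\le K^2,\qquad\frac LK\le W\le\frac{2L}K,\qquad\frac{gLd}{2^{22}\log K}\le T\le KLd\ .
\end{equation}
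Also $\log n=O(K^2\log d)$ and $K^2\le\log d$, so
\begin{equation}\label{eq:size}
\log n=O(\log^2d)\qquad\text{and}\qquad\log n\le K^{O(1)}\log|\varphi|\ .
\end{equation}

\paragraph{The Demand Matrix:}
Let $N$ be a set of $n$ nodes. Give each letter of $\Sigma$ a list of $d$ permutations of $N$, and give a new letter $\star$ a list of $Wd$ permutations. All permutations are chosen independently and uniformly at random. An \emph{arc} of a letter is a pair $(\pi,x)$, where $\pi$ is an entry of its list and $x\in N$. The arc leads from $x$ to $\pi(x)$. There are at most $2Sdn$ arcs in total.

Once the permutations are fixed, a random \emph{packet} is drawn as follows. Choose $w\in\cW$ and $x_0\in N$ uniformly and independently, and write down the string
\[
w_1^r\,\star^r\,w_2^r\,\star^r\cdots w_k^r\,\star^r\ ,
\]
which consists of $2k$ \emph{blocks} of $r$ equal letters. For $i=1,\dots,\ell$, choose $\pi_i$ independently and uniformly from the list of the $i$th letter of this string, and put $x_i=\pi_i(x_{i-1})$. Note that each $x_i$ is uniform even when $w,\pi_1,\dots,\pi_\ell$ are given. With $B=dL/K$, define
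\[
D_{xy}=Bn\cdot\Pr[x_0=x\text{ and }x_\ell=y]\ .
\]
The total demand is $Bn$. The matrix can be computed in time polynomial in $n$ by multiplying transition matrices.

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then for every choice of the permutations, $D$ has an integral routing of makespan at most $3rdL$.
\end{lemma}

\begin{proof}
A \emph{pass} over a set of letters uses each of their permutations as the matching of one round, with fixed points treated as waiting. Take the sets from Lemma~\ref{lem:scs}(ii). In phase $j=1,\dots,K$, make $r$ passes over $X_j$ and then $r$ passes over $\{\star\}$. This takes at most $rdL+rKWd\le3rdL$ rounds.

Each packet follows its walk $x_0,\dots,x_\ell$. It performs the steps of $w_i^r\star^r$ in phase $j_i$, one step per pass. Consider an arc of a letter $a\in\Sigma$ in one particular pass. Given $w$, the packet uses it with probability at most $1/(dn)$, and only if $a$ occurs in $w$. By Lemma~\ref{lem:scs}(i), its load is at most $Bn\cdot(K/L)/(dn)=1$. An arc of $\star$ has load at most $Bn/(Wdn)\le1$ in each pass.
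\end{proof}

For the converse we need two properties of the permutations. An undirected multigraph $Y$ on $N$ \emph{spans} the arc $(\pi,x)$ if $\dist_Y(x,\pi(x))\le R$.

\begin{lemma}\label{lem:random}
With probability at least $2/3$, both of the following hold.
\begin{enumerate}
\item[(P1)] For every integer $y\ge n$, every multigraph on $N$ with at most $y$ edges and maximum degree at most $3T$ spans fewer than $6y$ arcs.
\item[(P2)] Let $a\in\Sigma\cup\{\star\}$, and let $E'$ consist of at most a $2^{-12}$ fraction of the arcs of $a$. An $r$-step random walk along the arcs of $a$, started at a uniform node, stays in $E'$ with probability at most $2^{-r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (P1), fix $y$ and a multigraph $Y$. Its balls of radius $R$ have at most $(4T)^R$ nodes. Since $n(n-1)\cdots(n-j+1)\ge(n/e)^j$ for $j\le n$, any $j$ given arcs of one permutation are all spanned with probability at most $(e(4T)^R/n)^j$. Different permutations are independent. Hence $Y$ spans at least $6y$ arcs with probability at most
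\[
\binom{2Sdn}{6y}\Bigl(\frac{e(4T)^R}n\Bigr)^{6y}\le\Bigl(\frac{2e^2Sd(4T)^R}n\Bigr)^{6y}\le n^{-3y}\ .
\]
Up to loops, there are at most $n^{2y}$ choices of $Y$. So (P1) fails with probability at most $\sum_{y\ge n}n^{-y}<1/6$.

For (P2), we use the matrix Bernstein inequality~\cite[Theorem~1.6]{Tro12}. It implies that $p$ independent real $n\times n$ matrices $Z_i$ with mean zero and operator norm at most $1$ satisfy
\[
\Pr\Bigl[\,\Bigl\|\sum_iZ_i\Bigr\|\ge s\Bigr]\le2n\exp\Bigl(-\frac{s^2/2}{p+s/3}\Bigr)\ .
\]
Let $P_a$ be the average of the permutation matrices of $a$. Subtract $\bone\bone^\top/n$ from each of them, and apply the inequality with $p\in\{d,Wd\}$ and $s=p/4$. We obtain $\|P_a-\bone\bone^\top/n\|\le1/4$ for all $a$, except with probability at most $2n(S+1)e^{-d/35}$. By~\eqref{eq:size}, this is less than $1/6$.

Assume these norm bounds, and let $P'$ be the part of $P_a$ contributed by $E'$. Call a row of $P'$ heavy if its sum exceeds $1/64$. There are at most $n/64$ heavy rows. They are entrywise dominated by the same rows of $P_a$, so they form a matrix of norm at most $1/8+1/4$. The other rows form a matrix with row sums at most $1/64$ and column sums at most $1$, whose norm is therefore at most $1/8$. Thus $\|P'\|\le1/2$, and the probability in (P2) is $\bone^\top(P')^r\bone/n\le2^{-r}$.
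\end{proof}

\paragraph{Routes of Packets:}
Fix the permutations, and let $f$ be an integral routing that delivers at least half of the demand by time $T$. Assign to the random packet one of the flow paths of $f$ from $x_0$ to $x_\ell$, chosen with fresh randomness and with probability proportional to its flow. We call this path, viewed as a sequence of nodes and links, the packet's \emph{route}.

The packet is \emph{good} if its route completes by time $T$ and has at most $h$ links. At most $nT/h$ units complete by time $T$ with more than $h$ links. By~\eqref{eq:par},
\[
\Pr[\text{good}]\ge\frac12-\frac T{hB}\ge\frac12-\frac{K^2}h=0.4\ .
\]
The next lemma relates the route of a packet to its walk. From now on we also regard links as undirected edges on $N$.

\begin{lemma}\label{lem:check}
For every such $f$ there is a multigraph $Z$ on $N$ with the following properties.
\begin{enumerate}
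\item[(i)] It has at most $un$ edges. It consists of links from the first $T$ rounds together with a multigraph of maximum degree at most $u$.
\item[(ii)] With probability at least $0.3$, the packet is good and its route visits nodes $v_0,\dots,v_\ell$, in this order and not necessarily distinct, such that $\dist_Z(x_i,v_i)\le h+1$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, replace the route of every packet that is not good by the single node $x_\ell$. All routes then end at $x_\ell$ and have at most $h+1$ nodes. Roughly speaking, $v_i$ will be the first node of the route that can be predicted from the part of the walk after $x_i$. Routes arrive at this node in many disjoint ways, and so one of these ways survives sampling.

\medskip\noindent\textbf{Step 1: Choosing the nodes $v_i$.}
Let $F_i=(w,x_i,\pi_{i+1},\dots,\pi_\ell)$. Note that $F_i$ determines $F_j$ for all $j\ge i$. For $0<\theta\le1$, define
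\[
H_i(\theta)=\bigl\{v\in N:\ \Pr[v\text{ is on the route}\mid F_j]\ge\theta\text{ for some }j\ge i\bigr\}\ .
\]
This set is determined by $F_i$ and contains $x_\ell$. For each $j$ the conditional probabilities sum to at most $h+1$, so $|H_i(\theta)|\le A/\theta$. The set grows when $i$ or $\theta$ decreases.

Fix a packet and an index $i$, and consider the first position on its route that belongs to $H_i(\kappa^s)$. As $s$ increases from $0$ to $J$, this position can only move towards the start, so it changes at most $h$ times. By averaging, there is a fixed $s<J$ for which the probability of a change between $s$ and $s+1$, for some $i$, is at most $(\ell+1)h/J=(\ell+1)\xi$.

Put $\theta=\kappa^s$, and let $v_i$ be the first node of the route in $H_i(\kappa\theta)$. These sets are nested, so $v_0,\dots,v_\ell$ occur in this order. By the choice of $s$,
\begin{equation}\label{eq:scale}
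\Pr[v_i\notin H_i(\theta)\text{ for some }i]\le(\ell+1)\xi\ .
\end{equation}
Let $\cE_i(v)$ be the event that the packet is good and $v_i=v$. Put $\gamma=\xi\theta/A$, and call $v$ \emph{likely} for $F_i$ if $\Pr[\cE_i(v)\mid F_i]\ge\gamma$. Summing over the at most $A/\theta$ nodes of $H_i(\theta)$ gives, for every $i$,
\begin{equation}\label{eq:likely}
\Pr[\text{the packet is good, }v_i\in H_i(\theta)\text{, and }v_i\text{ is not likely for }F_i]\le\xi\ .
\end{equation}

\medskip\noindent\textbf{Step 2: Sampling $Z$.}
We draw $Z$ independently of the packet. Include each link of the first $T$ rounds independently with probability $q$. In addition, for each $w\in\cW$ and each $i\in\{0,\dots,\ell\}$, repeat the following $M$ times independently. Draw $\pi_1,\dots,\pi_i$ as for a packet with word $w$, and join every node $y$ to $(\pi_i\circ\dots\circ\pi_1)(y)$ by a \emph{shortcut}. The shortcuts come from $|\cW|(\ell+1)M\le u/2$ permutations. Hence there are at most $un/2$ of them, and their maximum degree is at most $u$.

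\medskip\noindent\textbf{Step 3: Likely nodes are near the walk.}
Fix $i$, a value of $F_i$, and a node $v$ that is likely for it. We claim that
\begin{equation}\label{eq:near}
\Pr_Z[\dist_Z(x_i,v)>h+1]\le2\xi\ .
\end{equation}
Given $F_i$, the choices $\pi_1,\dots,\pi_i$ are still independent and uniform in their lists, and $x_0=(\pi_i\circ\dots\circ\pi_1)^{-1}(x_i)$. So the shortcuts for $(w,i)$ join $x_i$ to $M$ independent samples of $x_0$ conditioned on $F_i$. For the analysis, draw a route for each of these samples as well. We obtain $M$ independent packets conditioned on $F_i$.

If one of these packets satisfies $\cE_i(v)$, call its route up to the first visit to $v$ a \emph{segment}. Every node of a segment other than $v$ lies outside $H_i(\kappa\theta)$. A further sample therefore visits that node with probability less than $\kappa\theta$.

Go through the samples in order, and keep a segment if it shares no node other than $v$ with those already kept. As long as fewer than $b$ have been kept, there are at most $bh$ nodes to avoid. The next sample then yields a kept segment with probability at least
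\[
\gamma-bh\kappa\theta=\gamma/2\ .
\]
With an unlimited supply of samples, the expected number needed to keep $b$ segments would thus be at most $2b/\gamma\le\xi M$. By Markov's inequality, $M$ samples suffice with probability at least $1-\xi$.

Each link of a segment leaves a node other than $v$, so the kept segments have no links in common. They were chosen independently of the sampling of links. Given $b$ kept segments, the probability that none lies entirely in $Z$ is therefore at most $(1-q^h)^b\le e^{-1/\xi}\le\xi$. A segment in $Z$, together with its shortcut, connects $v$ to $x_i$ by at most $h+1$ edges. This proves~\eqref{eq:near}.

\medskip\noindent\textbf{Step 4: Fixing $Z$.}
Say that a packet \emph{fails} if it is good but $\dist_Z(x_i,v_i)>h+1$ for some $i$. By~\eqref{eq:scale}--\eqref{eq:near}, the probability of failure, over both $Z$ and the packet, is at most $4(\ell+1)\xi=0.02$. So with probability at least $0.8$ over $Z$, the packet fails with probability at most $0.1$.

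The expected number of sampled links is at most $qmun\le un/4$. With probability at least $1/2$, there are at most $un/2$ of them. Some $Z$ satisfies both conditions. It has property~(i), and it has property~(ii) because $\Pr[\text{good}]\ge0.4$.
\end{proof}

We can now extract a string from the routing.

\begin{lemma}\label{lem:no}
If $\varphi$ is unsatisfiable and (P1) and (P2) hold, then every integral routing delivers less than half of the demand by time $T$.
\end{lemma}

\begin{proof}
Suppose that $f$ delivers at least half, and fix $Z$ from Lemma~\ref{lem:check}. Divide the first $T$ rounds into \emph{slots} $1,\dots,m$ of $u$ consecutive rounds. For a nonempty interval $I$ of slots, let $Y_I$ be the union of $Z$ and the links in $I$. It has at most $2|I|un$ edges and maximum degree at most $2T+u\le3T$. By (P1), the number of arcs that it spans is less than
\[
12|I|un=\tfrac34|I|W\cdot2^{-12}dn\ .
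\]
Say that $I$ \emph{serves} a letter if $Y_I$ spans more than a $2^{-12}$ fraction of its arcs. This property is preserved when $I$ is enlarged. The bound above has two consequences:
\begin{enumerate}
\item[(A)] An interval $I$ serves at most $|I|W$ letters of $\Sigma$.
\item[(B)] An interval that serves $\star$ has at least two slots.
\end{enumerate}

Consider a packet that satisfies Lemma~\ref{lem:check}(ii). Let $c_i$ be the slot in which it arrives at $v_i$, with $c_i=1$ if $v_i$ is the start of the route. Then $c_0\le\dots\le c_\ell$. Assign to its $j$th block the interval $I_j=[c_{(j-1)r},c_{jr}]$. For a step $i$ of this block, we can go from $x_{i-1}$ to $v_{i-1}$ in $Z$, then to $v_i$ along the route, and then to $x_i$ in $Z$. This uses at most $3h+2=R$ edges of $Y_{I_j}$. Thus $Y_{I_j}$ spans all $r$ arcs of the block.

On the other hand, fix a word, one of its blocks, and an interval $I$ that does not serve the letter of this block. The block starts at a uniform node. By (P2), the probability that $Y_I$ spans all of its arcs is at most $2^{-r}$. The probability that this happens for some block and some interval is at most $2km^22^{-r}\le1/32$.

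Hence, with probability at least $0.3-1/32>1/4$, every $I_j$ serves the letter of its block. By~(B), applied to the blocks of $\star$, the intervals $I_1,I_3,\dots,I_{2k-1}$ are then disjoint. So for more than a quarter of the words $w$, there are disjoint intervals that serve $w_1,\dots,w_k$ from left to right.

It remains to find one short string $\sigma$ that contains all these words. For $c=1,\dots,m$ in turn, and for every $p\ge0$ such that $2^p$ divides $c$, write down all letters of $\Sigma$ that are served by the interval
\[
I(c,p)=\{c'\in\{1,\dots,m\}:|c'-c|<2^{p+1}\}\ .
\]
An interval $I$ with $2^p\le|I|<2^{p+1}$ contains a multiple $c$ of $2^p$, and then $I\subseteq I(c,p)$. Every letter of $\Sigma$ served by $I$ is therefore written at some slot of $I$. It follows that more than a quarter of the words are subsequences of $\sigma$. But by~(A) and~\eqref{eq:par},
\[
|\sigma|\le\sum_{0\le p\le\log m}\frac m{2^p}\cdot2^{p+2}W\le4mW(1+\log m)
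\le4\cdot\frac{gK}{32\log K}\cdot\frac{2L}K\cdot3\log K<gL\ .
\]
This contradicts Lemma~\ref{lem:scs}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
If $\varphi$ is satisfiable, both optima are at most $3rdL$ by Lemma~\ref{lem:yes}. Otherwise, by Lemmas~\ref{lem:random} and~\ref{lem:no}, both exceed $T/2$ with probability at least $2/3$. We have $g=K^{c_0}$ for a constant $c_0>0$. For large $K$, the gap is therefore
\[
\frac{T/2}{3rdL}=\Omega\Bigl(\frac g{\log^2K}\Bigr)\ge K^{c_0/2}
\]
by~\eqref{eq:par}. Given a polynomial-time algorithm whose ratio on $n$ nodes is at most $K^{c_0/2}$, run it on $D$ and accept if the objective value is at most $T/2$. This decides satisfiability with error at most $1/3$, in time polynomial in $n$ and $|\varphi|^K$.

For~(a), choose a constant $t$ such that $K^{c_0/2}$ exceeds the given ratio. By~\eqref{eq:size}, $n$ is polynomial in $|\varphi|$, and so $\NP\subseteq\BPP$.

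For~(b), choose the least $t$ with $K\ge\log|\varphi|$. Then $K=\Theta(\log|\varphi|)$, and~\eqref{eq:size} gives $\log n\le K^{c_1}$ for a constant $c_1$. The running time is quasi-polynomial in $|\varphi|$, and $K^{c_0/2}\ge(\log n)^c$ for $c=c_0/(2c_1)$.
\end{proof}

\section{Conclusion}

With fractional matchings, the average completion time of indirect routing can be approximated arbitrarily well. With integral matchings, neither objective has a constant-factor approximation unless $\NP\subseteq\BPP$. We have not determined the best ratio in the integral case. The exponent $c$ in our lower bound is small, while the upper bound is $O(\log n/\log\log n)$. It also remains open whether the hardness follows from $\mathrm P\ne\NP$ alone. Our reduction uses randomness only to obtain permutations with properties (P1) and (P2).

\begin{thebibliography}{LPRW25}

\bibitem[And04]{And04}
M.~Andrews. Hardness of buy-at-bulk network design. In \emph{FOCS}, 2004.

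\bibitem[AWS+22]{AWS22}
D.~Amir, T.~Wilson, V.~Shrivastav, H.~Weatherspoon, R.~Kleinberg, and R.~Agarwal. Optimal oblivious reconfigurable networks. In \emph{STOC}, 2022.

\bibitem[BAS26]{BAS26}
M.~Bentert, C.~Avin, and S.~Schmid. A separation between optimal demand-oblivious and demand-aware network throughput. arXiv:2605.04699, 2026.

\bibitem[BAV15]{BAV15}
S.~Bojja Venkatakrishnan, M.~Alizadeh, and P.~Viswanath. Costly circuits, submodular schedules: Hybrid switch scheduling for data centers. arXiv:1512.01271, 2015.

\bibitem[CC06]{CC06}
M.~Chleb\'ik and J.~Chleb\'ikov\'a. Complexity of approximating bounded variants of optimization problems. \emph{Theoretical Computer Science} 354(3):320--338, 2006.

\bibitem[DKR16]{DKR16}
M.~Dinitz, G.~Kortsarz, and R.~Raz. Label cover instances with large girth and the hardness of approximating basic $k$-spanner. \emph{ACM Transactions on Algorithms} 12(2), 2016.

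\bibitem[FS07]{FS07}
L.~Fleischer and M.~Skutella. Quickest flows over time. \emph{SIAM Journal on Computing} 36(6):1600--1630, 2007.

\bibitem[GKB+26]{GKB26}
B.~M.~R. Gonzalez, S.~Kharma, M.~Bentert, et al. Computing the demand-aware network throughput is NP-hard. arXiv:2612.39041, 2026.

\bibitem[HSSW97]{HSSW97}
L.~A. Hall, A.~S. Schulz, D.~B. Shmoys, and J.~Wein. Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. \emph{Mathematics of Operations Research} 22(3):513--544, 1997.

\bibitem[JL95]{JL95}
T.~Jiang and M.~Li. On the approximation of shortest common supersequences and longest common subsequences. \emph{SIAM Journal on Computing} 24(5):1122--1139, 1995.

\bibitem[Lar12]{Lar12}
K.~G. Larsen. Higher cell probe lower bounds for evaluating polynomials. In \emph{FOCS}, 2012.

\bibitem[LPRW25]{LPRW25}
A.~Lindermayr, K.~Pruhs, A.~W. Richa, and T.~Wilson. Indirect coflow scheduling. arXiv:2511.12854, 2025.

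\bibitem[PTW10]{PTW10}
R.~Panigrahy, K.~Talwar, and U.~Wieder. Lower bounds on near neighbor search via metric expansion. In \emph{FOCS}, 2010.

\bibitem[Sch03]{Sch03}
A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem[Tro12]{Tro12}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12(4):389--434, 2012.

\bibitem[VB81]{VB81}
L.~G. Valiant and G.~J. Brebner. Universal schemes for parallel communication. In \emph{STOC}, 1981.

\end{thebibliography}

\end{document}
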